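\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{On the Capacity of Signal-Dependent Noise Channels:\\ Constant-Gap Bounds and a Criterion for Finiteness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In optical and molecular links the noise level varies with the transmitted symbol, which leads to the channel $Y=X+\sigma(X)Z$. Ghourchian et al.\ gave capacity bounds for this channel, together with separate sufficient conditions for finite and for infinite capacity. We determine the capacity up to an additive constant that depends only on the law of $Z$. The result holds for every Borel input set, every positive Borel function $\sigma$, and any finite number of strictly feasible cost constraints, and it yields a necessary and sufficient condition for finite capacity. The noise must have finite differential entropy and a finite logarithmic moment; the constant-gap formula fails for every other noise density. For Gaussian noise we obtain upper and lower bounds less than $3$ bits apart, and for uniform noise we find the exact worst-case gap between the capacity and the Shtarkov upper bound. The main tool is a maximal inequality for geometric means.
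\end{abstract}

\section{Introduction}
The input $X$ and output $Y$ of a memoryless additive signal-dependent noise (ASDN) channel satisfy
\begin{equation}\label{eq:model}
Y=X+\sigma(X)Z,
\end{equation}
where $Z$ is independent of $X$ and has a probability density function (pdf) $f_Z$. The applications collected in \cite{GAGMN} call for quite different choices of $\sigma$ and $f_Z$:
\begin{enumerate}
\item Optical shot noise and molecular counting noise give Gaussian $Z$ and $\sigma(x)=\sqrt{c_0^2+c_1^2x}$.
\item Fast fading with a line of sight gives $\sigma(x)=\sqrt{c_0+c_1x^2}$.
\item In diffusion and timing channels the medium dictates $\sigma$, and $Z$ can be one-sided and heavy-tailed, as with the L\'evy law.
\end{enumerate}
Our aim is a single expression that approximates the capacity uniformly in $\sigma$ and in the input constraints.

\textbf{Related works:}
The closest work is that of Ghourchian, Aminian, Gohari, Mirmohseni and Nasiri-Kenari \cite{GAGMN}. Extending \cite{Chan}, their Theorem~1 gives finite capacity when the input set is compact, $\sigma$ is bounded away from $0$ and $\infty$, and $Z$ has a bounded pdf and a finite moment of some positive order. Their Theorem~2 gives infinite capacity, without cost constraints, when $\sigma$ tends continuously and monotonically to $0$ or $\infty$ along an interval. Their Theorem~3 is a lower bound that requires $\int f_{Y|X}(y|x)\ud x\le1$ for all $y$. Their Theorem~4 is a lower bound for monotone $\sigma$ whose leading term carries a factor below $1/2$ for Gaussian noise. Their upper bound is designed for Gaussian noise at low SNR.

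For the optical model, bounds that meet at high power are known \cite{Moser,Wang}; in that regime they are sharper than ours. For smooth models with many independent observations, the capacity is asymptotically given by the Jeffreys integral \cite{CB,YC}. For signal-independent noise, Fahs and Abou-Faycal \cite{FA} prove that capacity is finite and achieved under super-logarithmic conditions on the cost and the noise.

Our upper bounds use the duality method \cite{Topsoe,LM} with Shtarkov's normalized envelope \cite{Shtarkov}, in the weighted form described in \cite{Grunwald}. The new point is that such bounds are tight within a constant. Gr\"unwald and Harremo\"es \cite{GH} showed that capacity and the Shtarkov integral are finite together for one-dimensional left-truncated exponential families. Mourtada \cite{Mourtada} characterized capacity and the log-Shtarkov integral up to multiplicative constants for Gaussian location models with fixed covariance. We know of no earlier constant-gap result or finiteness criterion for general $\sigma$.

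\textbf{Our contributions:}
Call $Z$ \emph{regular} if its differential entropy and logarithmic moment are finite. For $\sigma>0$ and strictly feasible constraints, we prove the following.
\begin{itemize}
\item For regular noise, an explicit functional of $\sigma$ and the costs gives the capacity within a constant (Theorem~\ref{thm:main}). This replaces the sufficient conditions of \cite[Theorems 1 and 2]{GAGMN} by an exact criterion. Regularity is necessary for the constant gap (Theorem~\ref{thm:nec}). Under continuity and growth conditions, the capacity is achieved even on noncompact input sets (Theorem~\ref{thm:exist}).
\item For regular noise, the hypothesis of \cite[Theorem 3]{GAGMN} and the factor in \cite[Theorem 4]{GAGMN} can both be removed at the price of an additive constant (Theorem~\ref{thm:input}).
\item For bounded unimodal noise of finite entropy, the Shtarkov bound is tight within an explicit constant. This constant is below $3$ bits for Gaussian noise and is best possible for uniform noise (Theorem~\ref{thm:uni}).
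\item The last result extends to vector outputs with independent noise coordinates. It fails in dimension two if the principal axes of the noise may depend on the input (Theorem~\ref{thm:vec}).
\end{itemize}

Section~\ref{sec:def} fixes notation and Section~\ref{sec:main} states the results. Section~\ref{sec:lem} collects the lemmas, Section~\ref{sec:num} evaluates the constants, and Section~\ref{sec:proofs} contains the proofs.

\section{Definitions and Notations}\label{sec:def}
Logarithms are natural. We write $h$ for differential entropy, $D$ for relative entropy, $|B|$ for Lebesgue measure, and $\avg_Bu=|B|^{-1}\int_Bu$. The input set $\X\subseteq\R$ is nonempty and Borel, and $\sigma:\X\to(0,\infty)$ is Borel. The law of $Y$ given $X=x$ is $P_x$. For a pdf $q$, put $d_q(x)=D(P_x\|q)$.

\begin{definition}[Regular noise]
The noise is \emph{regular} if $\E\log^+|Z|<\infty$ and $h(Z)>-\infty$. (The first condition makes $h(Z)$ well defined in $[-\infty,\infty)$.) With the pdf $\eta(z)=\frac14\min(1,z^{-2})$, we then have the finite constants
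\[
a=D(f_Z\|\eta)=\log4+2\E\log^+|Z|-h(Z),\qquad b=h(Z)+2a+\log3 .
\]
\end{definition}

\begin{definition}[Envelope]
Let $B_x=(x-\sigma(x),x+\sigma(x))$. For $w:\X\to[0,\infty)$, set
\[
M_w(y)=\sup_{x\in\X}\frac{w(x)}{2\sigma(x)}\one_{B_x}(y),\qquad S(w)=\int_\R M_w(y)\ud y .
\]
\end{definition}
If the intervals $B_x$ are disjoint, $S(1)$ is the number of inputs. In general it counts the inputs with a discount for overlap.

\begin{definition}[Bounded unimodal noise]
The noise is \emph{bounded unimodal} if $m=\sup f_Z<\infty$ and $J_t=\{f_Z>t\}$ is an open interval for every $0<t<m$. Every bounded unimodal pdf has such a version, and we always use it.
\end{definition}

We use three standard facts. First, for every input law and every pdf $q$ \cite{Topsoe},
\begin{equation}\label{eq:top}
\E\, d_q(X)=I(X;Y)+D(f_Y\|q).
\end{equation}
Second, if an event $A$ of probability $p$ is determined by $Z$, then
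\begin{equation}\label{eq:split}
I(X;Y)\le pI(X;Y|A)+(1-p)I(X;Y|A^c)\le I(X;Y)+\log2,
\end{equation}
because the middle expression equals $I(X;Y,\one_A)$. Third, a supremum of nonnegative lower semicontinuous (l.s.c.) functions $u_i$ on $\R^n$ is l.s.c., and
\begin{equation}\label{eq:finite}
\int\sup_iu_i=\sup_{F\text{ finite}}\int\max_{i\in F}u_i .
\end{equation}
Indeed, the Lindel\"of property reduces the supremum to a countable one, and monotone convergence applies. All suprema integrated below are of this type.

\section{Main Results}\label{sec:main}
Let $g=(g_1,\dots,g_k):\X\to\R^k$ be Borel, with $k=0$ allowed. Let $\F$ be the set of probability measures on $\X$ under which each $g_i$ is integrable and $\E g_i(X)\le0$. We assume $\F\neq\varnothing$ and study
\[
C=\sup_{\mu\in\F}I(X;Y).
\]
The constraints are \emph{strictly feasible} if some $\mu\in\F$ has $\E g_i(X)<0$ for all $i$. For $\lambda\in[0,\infty)^k$, put $w_\lambda=e^{-\lambda\cdot g}$. When $k=0$, strict feasibility is automatic and $w_\lambda=1$.

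\subsection{Capacity within a Constant, Finiteness and Existence}

\begin{theorem}\label{thm:main}
Let $Z$ be regular, and let $L=\inf_{\lambda\ge0}\log S(w_\lambda)$. Then $C\le L+a$. If the constraints are strictly feasible, then
\[
L-b\le C\le L+a ,
\]
and so $C<\infty$ if and only if $S(w_\lambda)<\infty$ for some $\lambda\ge0$.
\end{theorem}
The proof is in Section~\ref{pf:main}. The quantity $L$ does not involve the noise, while $a$ and $b$ involve nothing else.

\begin{corollary}\label{cor:fin}
Suppose there are no cost constraints. For regular $Z$, the capacity is finite if and only if $\X$ is bounded and $0<\inf\sigma\le\sup\sigma<\infty$. The ``only if'' part holds for every noise pdf.
\end{corollary}
Thus the conclusion $C=\infty$ of \cite[Theorem 2]{GAGMN} needs neither monotonicity nor continuity.

\begin{remark}
If $\sigma$ vanishes on a set $\X_0$, Theorem~\ref{thm:main} remains true with $S(w)$ replaced by $S_+(w)+\sum_{x\in\X_0}w(x)$, where $S_+$ is computed on $\X\setminus\X_0$. For the upper bound, mix the pdf of Lemma~\ref{lem:reg}(ii) and the point masses on $\X_0$ in the proportions $S_+(w)$ and $w(x)$. For the lower bound, use $e^{-D(\delta_x\|Q)}=Q(\{x\})$ on $\X_0$, and apply Lemma~\ref{lem:reg}(i) to the normalized continuous part of $Q$. This uses $a,b\ge0$; that $b\geq0$ is Lemma~\ref{lem:reg}(i) for a single input.
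\end{remark}

The assumption on the noise cannot be weakened.

\begin{theorem}\label{thm:nec}
Let $Z$ have a pdf. Suppose there is $K<\infty$ such that $|C-\log S(1)|\le K$ for every channel without cost constraints in which $\X$ is a compact interval and $\sigma$ is positive and affine. Then $Z$ is regular.
\end{theorem}

We next turn to the existence of an optimal input.

\begin{theorem}\label{thm:exist}
Let $Z$ be regular, $\sigma$ continuous, and each $g_i$ l.s.c.\ and bounded below. Put $G=\sum_ig_i$. Suppose that $\{x\in\X:G(x)\le t\}$ is compact for every $t$, and that $S(e^{-\epsilon G})<\infty$ for every $\epsilon>0$. Then $C$ is finite and is achieved, and all optimal inputs give the same output law.
\end{theorem}
These two theorems are proved in Sections~\ref{pf:nec} and~\ref{pf:exist}.

\begin{remark}
Both conditions on $G$ hold automatically if $\X$ is compact. No continuity is assumed in \cite[Theorem 1]{GAGMN}, but some such assumption is needed for existence. Take $\X=[-1,1]$, $\sigma=1$, $Z$ uniform on $(-1,1)$, and $g_1=\one_{\{-1,1\}}$. Then $C=\log2$, approached by the inputs $\pm(1-\epsilon)$. Equality requires $Y$ to be uniform on $(-2,2)$. By characteristic functions this forces $X=\pm1$, which is not feasible.
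\end{remark}

\begin{example}
Let $\X=[0,1]$, with no costs and regular noise. Let $\sigma(x)$ be $\epsilon\in(0,\frac12]$ plus the distance from $x$ to the middle-thirds Cantor set. This function is $1$-Lipschitz on $\R$, so $M_1\le\one_{[-1,2]}/\sigma$. Also $M_1\ge1/(2\sigma)$ on $[0,1]$. Summing over the gaps of the Cantor set shows that $S(1)$ has the order of $\sum_{j\ge0}2^j\log(1+3^{-j}/\epsilon)$. Hence $C=\frac{\log2}{\log3}\log\frac1\epsilon+O(1)$.
\end{example}

\subsection{Lower Bounds for a Given Input}
Let $\X$ be a nondegenerate interval and fix $c\in\X$. Following \cite{GAGMN}, define
\[
\varphi(x)=\int_c^x\frac{\ud t}{\sigma(t)},\qquad \psi(x)=\varphi(x)\pm\log\sigma(x).
\]
We use $\psi$ only for monotone $\sigma$, with the plus sign if $\sigma$ is nondecreasing and the minus sign otherwise.

\begin{theorem}\label{thm:input}
Let $Z$ be regular. Suppose that either $1/\sigma$ is locally integrable and $\chi=\varphi$, or $\sigma$ is continuous and monotone and $\chi=\psi$. If $\chi(X)$ has a pdf whose differential entropy exists, then
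\[
I(X;Y)\ge h(\chi(X))-b-\log2 .
\]
\end{theorem}

\begin{remark}
Under its extra hypothesis, \cite[Theorem 3]{GAGMN} gives the better bound $h(\varphi(X))-h(Z)$. Without that hypothesis some loss is unavoidable. Let $\sigma(x)=x$, let $Z$ be uniform on $(-1,1)$, and let $\log X$ be uniform on $[0,T]$. Then $\log(2X/Y)$ is a standard exponential variable independent of $X$. Thus $I(X;Y)=\log T-1+o(1)$ as $T\to\infty$, whereas $h(\varphi(X))-h(Z)=\log T-\log2$.
\end{remark}

The function $\psi$ also gives a matching upper bound.

\begin{corollary}\label{cor:mono}
Let $Z$ be regular, $\sigma$ continuous and monotone on the interval $\X$, and the constraints strictly feasible. Suppose $\lambda\cdot g$ is quasi-convex for all $\lambda\ge0$, as holds for convex costs or for a single monotone cost. Then
\[
L'-b-\log3\le C\le L'+a,\qquad L'=\inf_{\lambda\ge0}\log\Big(\sup_\X w_\lambda+\int_\X w_\lambda\ud\psi\Big).
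\]
\end{corollary}
Both statements are proved in Section~\ref{pf:input}.

\begin{example}
Let $\X=(0,1]$, $\sigma(x)=\sqrt x$ and $Z$ regular, and impose $\E(\log\log(e/X))^\beta\le1$ with $\beta>0$. By Corollary~\ref{cor:mono} and the substitution $t=\log\log(e/x)$, the capacity is finite exactly when $\int_0^\infty e^{t-\lambda t^\beta}\ud t<\infty$ for some $\lambda$, that is, when $\beta\ge1$. Theorems 1 and 2 of \cite{GAGMN} do not decide this case.
\end{example}

\subsection{Unimodal Noise}
Let $\kappa=3.5911\ldots$ be the positive solution of $\kappa\log\kappa=\kappa+1$. The Shtarkov bound is
\begin{equation}\label{eq:Lambda}
\Lambda=\inf_{\lambda\ge0}\log\int\sup_{x\in\X}w_\lambda(x)f_{Y|X}(y|x)\ud y .
\end{equation}

\begin{theorem}\label{thm:uni}
Let $Z$ be bounded unimodal with $h(Z)$ finite, and let the constraints be strictly feasible. Then
\[
\Lambda-\Delta\le C\le\Lambda,\qquad \Delta=\Delta(Z)=h(Z)+\log\Big(2m-\int f_Z^2\Big)+\log\kappa .
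\]
For every log-concave noise, $\Delta\le1+\log(3\kappa/2)$. For $Z$ uniform on $(-1,1)$, we have $\Delta=\log\kappa$, and no smaller constant is valid for all channels, even without cost constraints.
\end{theorem}
The proof is in Section~\ref{pf:uni}.

\subsection{Vector Outputs}
Here $\X$ may be any standard Borel space, and the integral in \eqref{eq:Lambda} is over $\R^n$.

\begin{theorem}\label{thm:vec}
(i) Let $Y_j=\xi_j(X)+\sigma_j(X)Z_j$ for $j=1,\dots,n$, where $\xi_j$ and $\sigma_j>0$ are Borel. Let the $Z_j$ be bounded unimodal with finite entropy, and independent of each other and of $X$. Under strictly feasible constraints,
\[
\Lambda-\sum_{j=1}^n\Delta(Z_j)\le C\le\Lambda .
\]
(ii) Consider channels $Y=\xi(X)+H(X)Z$ in $\R^2$ with finitely many inputs, no costs, invertible matrices $H(x)$, and standard Gaussian $Z$. Over this class, $\Lambda-C$ is unbounded.
\end{theorem}
The proof is in Section~\ref{pf:vec}.

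\section{Some Useful Lemmas}\label{sec:lem}
The first lemma is a form of the classical Kuhn--Tucker condition for capacity \cite{Gallager}.

\begin{lemma}\label{lem:dual}
Consider any channel $x\mapsto P_x$ with strictly feasible constraints and $C<\infty$. There is $\lambda\ge0$ with the following property: for every nonempty finite $F\subseteq\X$, some mixture $Q$ of $\{P_x:x\in F\}$ satisfies
\[
w_\lambda(x)\le e^{C}e^{-D(P_x\|Q)},\qquad x\in F .
\]
\end{lemma}

\begin{lemma}\label{lem:dil}
Let $J\subseteq J'$ be nonempty bounded open intervals. For any family of numbers $x_i\in\R$, $s_i>0$, $c_i\ge0$,
\[
\int\sup_ic_i\one_{x_i+s_iJ'}\le\frac{|J'|}{|J|}\int\sup_ic_i\one_{x_i+s_iJ}.
\]
\end{lemma}

Part (i) of the next lemma is the case $p=2$ of the sharp $L^p$ maximal inequality of Grafakos and Montgomery-Smith \cite{GM}. Part (ii) is its limit as $p\to\infty$ and concerns the geometric maximal operator (see \cite{CN}). We include a direct proof by the covering argument of \cite{GK}.

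\begin{lemma}\label{lem:max}
Let $q\ge0$ be integrable on $\R$, and let $B_1,\dots,B_N$ be nonempty bounded open intervals.

(i) We have $\int\max_i(\avg_{B_i}\sqrt q)^2\one_{B_i}\le(1+\sqrt2)^2\int q$.

(ii) If $\log q$ is integrable on each $B_i$, then $\int\max_i\exp(\avg_{B_i}\log q)\one_{B_i}\le\kappa\int q$.
\end{lemma}

The link between these inequalities and capacity is the identity
\begin{equation}\label{eq:key}
\frac{e^{-d_q(x)}}{\sigma(x)}=e^{h(Z)}\exp\E\log q\big(x+\sigma(x)Z\big),
\end{equation}
which follows from the definition of $d_q$ whenever $h(Z)$ is finite. The last factor is a geometric mean of $q$ near $x$ at scale $\sigma(x)$. A maximal inequality controls all locations and scales at once, so $\sigma$ needs no regularity.

\begin{lemma}\label{lem:reg}
Let $Z$ be regular.

(i) Every pdf $q$ satisfies $S(e^{-d_q})\le e^b$.

(ii) If $w>0$ and $S(w)<\infty$, there is an l.s.c.\ pdf $q$, bounded below by a positive multiple of $\eta$, such that $d_q\le a+\log S(w)-\log w$ on $\X$.
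\end{lemma}

\begin{lemma}\label{lem:uni}
Let $Z$ be bounded unimodal, and fix finitely many pairs $(x_i,s_i)$ with $s_i>0$. For integrable $q\ge0$, define
\[
\mathcal Tq(y)=\max_if_Z\Big(\frac{y-x_i}{s_i}\Big)\exp\E\log q(x_i+s_iZ).
\]
Then $\int\mathcal Tq\le\kappa\big(2m-\int f_Z^2\big)\int q$.
\end{lemma}

\section{Numerical Results}\label{sec:num}
The table evaluates the gap of Theorem~\ref{thm:uni}, rounded upward; $\gamma$ is Euler's constant. Each value holds for all $\X$, all positive $\sigma$ and all strictly feasible constraints.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc|cc}
Noise & $h(Z)$ & $m$ & $\int f_Z^2$ & $\Delta$ (nats) & $\Delta$ (bits)\\ \hline
Uniform & $\log2$ & $1/2$ & $1/2$ & 1.279 & 1.85\\
Gaussian & $\frac12\log(2\pi e)$ & $1/\sqrt{2\pi}$ & $1/(2\sqrt\pi)$ & 2.036 & 2.94\\
Exponential & $1$ & $1$ & $1/2$ & 2.684 & 3.88\\
L\'evy & $\frac12(1+3\gamma+\log(16\pi))$ & $(3/e)^{3/2}/\sqrt{2\pi}$ & $1/(2\pi)$ & 4.337 & 6.26
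\end{tabular}
\end{center}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:fin}}\label{pf:main}
\textbf{Upper bound:} Take $\lambda$ with $S(w_\lambda)<\infty$, and take $q$ from Lemma~\ref{lem:reg}(ii). By \eqref{eq:top}, every $\mu\in\F$ satisfies
\[
I(X;Y)\le\E\, d_q(X)\le a+\log S(w_\lambda)+\lambda\cdot\E g(X)\le a+\log S(w_\lambda).
\]

\textbf{Lower bound:} We may assume $C<\infty$. Take $\lambda$ from Lemma~\ref{lem:dual}. For a finite set $F$, the corresponding mixture $Q$ has a pdf $q$, and Lemma~\ref{lem:reg}(i) gives
\[
S(w_\lambda\one_F)\le e^CS(e^{-d_q})\le e^{C+b}.
\]
Since $\lambda$ does not depend on $F$, \eqref{eq:finite} gives $S(w_\lambda)\le e^{C+b}$. Hence $L\le C+b$.

\textbf{The corollary:} If $\X\subseteq[-u,u]$ and $0<\inf\sigma\le\sup\sigma<\infty$, then $S(1)\le(u+\sup\sigma)/\inf\sigma$, so $C<\infty$.

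Now let $f_Z$ be arbitrary and suppose the condition fails. Choose $T,\delta>0$ so that $\Pr\{|Z|\ge T\}\le\frac14$, and so that $\Pr\{Z\in B\}\le\frac14$ whenever $|B|\le\delta$. Fix $N$. If $\inf\sigma=0$ or $\sup\sigma=\infty$, choose $x_1,\dots,x_N$ with $2T\sum_{i<j}\sigma(x_i)\le\delta\sigma(x_j)$ for all $j$. Otherwise $\sigma$ is bounded and $\X$ is unbounded, and we choose the $x_j$ so that the intervals $\{y:|y-x_j|<T\sigma(x_j)\}$ are disjoint. Decode to the least $j$ with $|Y-x_j|<T\sigma(x_j)$. In both cases the error probability is at most $\frac12$ for each input. Fano's inequality gives $C\ge\frac12\log N-\log2$, and $N$ is arbitrary. \qed

\subsection{Proof of Theorem \ref{thm:nec}}\label{pf:nec}
The channel with $\sigma=1$ on $[0,1]$ and the channel with $\sigma(x)=x$ on $[1,2]$ both have $S(1)\le2$. Their capacities are therefore at most $K'=K+\log2$.

\textbf{Logarithmic moment:} We may assume $\Pr\{|Z|\ge2\}>0$. For large $T$, the event
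\[
A=\{2\le|Z|\le T,\ f_Z(Z)\le T\}
\]
has probability $p>0$. Given $A$, the noise has a bounded pdf with bounded support, so $h_A=h(Z|A)$ is finite.

First take $\sigma=1$ on $[0,N]$, for which $S(1)=1+N/2$. For any input, $I(X;Y|A)\le\log(N+2T)-h_A$. Conditioning on $\lfloor X\rfloor$ and applying \eqref{eq:split} on each unit interval gives
\[
(1-p)I(X;Y|A^c)\le(1-p)\log(N+1)+K'+\log2 .
\]
By \eqref{eq:split} again,
\[
\log(N/2)-K\le C\le\log(N+2T)-ph_A+K'+\log2 .
\]
Letting $N\to\infty$ yields $ph_A\le K+K'+2\log2$.

Next take $\sigma(x)=x$ and $X$ uniform on $[1,2]$, so that $Y=X(1+Z)$. Then
\[
h(Y|A)\ge h(Y|Z,A)=\E\big[\log|1+Z|\,\big|\,A\big],\qquad h(Y|X,A)\le h_A+\log2 .
\]
Since $pI(X;Y|A)\le K'+\log2$, we obtain
\[
\E\big[\one_A\log|1+Z|\big]\le ph_A+K'+2\log2\le K+2K'+4\log2 .
\]
On $A$ we have $|1+Z|\ge|Z|/2\ge1$. Monotone convergence as $T\to\infty$ gives $\E\log^+|Z|<\infty$.

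\textbf{Entropy:} Take $\sigma=1$ and $X$ uniform on $[0,1]$. Then $f_Y\le1$, so $D(P_x\|f_Y)\ge-h(Z)$ for every $x$. Hence $-h(Z)\le I(X;Y)\le K'$. \qed

\subsection{Proof of Theorem \ref{thm:exist}}\label{pf:exist}
Theorem~\ref{thm:main} gives $C<\infty$. Write $I(\mu)$ for the mutual information under the input law $\mu$.

\textbf{A reference output:} Let $q_n$ be the pdf of Lemma~\ref{lem:reg}(ii) for $w=e^{-G/n}$, and put $q=\sum_{n\ge1}2^{-n}q_n$. Then $q$ is l.s.c.\ and at least a positive multiple of $\eta$. Since $q\ge2^{-n}q_n$, there are constants $c_n$ with
\[
0\le d_q\le c_n+G/n .
\]
If $x_j\to x$ in $\X$, then $\log q(x_j+\sigma(x_j)Z)\ge-c-2\log^+|Z|$ for a constant $c$ independent of $j$. Fatou's lemma and \eqref{eq:key} show that $d_q$ is upper semicontinuous.

\textbf{Existence:} Take $\mu_j\in\F$ with $I(\mu_j)\to C$. The function $G$ is bounded below, has compact sublevel sets, and satisfies $\int G\ud\mu_j\le0$. So the sequence is tight in $\X$, and we may assume it converges weakly to a law $\mu$ on $\X$. The portmanteau theorem gives $\mu\in\F$. Since $d_q-G/n$ is upper semicontinuous and bounded above,
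\[
\limsup_j\int d_q\ud\mu_j\le\limsup_j\int(d_q-G/n)\ud\mu_j\le\int d_q\ud\mu-\frac1n\int G\ud\mu .
\]
The last term vanishes as $n\to\infty$. The output laws converge weakly because $\sigma$ is continuous, and $D(\cdot\|q)$ is weakly l.s.c. All terms of \eqref{eq:top} are finite, so that identity gives $I(\mu)\ge\limsup_jI(\mu_j)=C$.

\textbf{Uniqueness:} Let two optimal inputs have output pdfs $f_1,f_2$, and put $\bar f=(f_1+f_2)/2$. By \eqref{eq:top}, their average has mutual information $C+\frac12D(f_1\|\bar f)+\frac12D(f_2\|\bar f)$. This cannot exceed $C$, so $f_1=f_2$ almost everywhere. \qed

\subsection{Proof of Theorem \ref{thm:input} and Corollary \ref{cor:mono}}\label{pf:input}
We first show that every Borel $w\ge0$ satisfies
\begin{equation}\label{eq:chi}
\int_\X w\ud\chi\le2S(w).
\end{equation}
For $\chi=\varphi$, this follows from $M_w(x)\ge w(x)/(2\sigma(x))$. For $\chi=\psi$, reflection lets us assume that $\sigma$ is nondecreasing. For $0<\theta<1$, the map $r(x)=x+\theta\sigma(x)$ is continuous and strictly increasing, and $r(x)\in B_x$. Therefore
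\[
S(w)\ge\int_\X M_w(r(x))\ud r(x)\ge\int_\X\frac{w}{2\sigma}(\mathrm dx+\theta\ud\sigma).
\]
Since $\sigma$ is continuous and monotone, $\mathrm d\sigma/\sigma=\mathrm d\log\sigma$ as Stieltjes measures. Letting $\theta\uparrow1$ proves \eqref{eq:chi}.

\textbf{The theorem:} Assume $I(X;Y)<\infty$. Take $q=f_Y$, and put $V=\chi(X)$ and $v=e^{-d_q}\circ\chi^{-1}$ on $\chi(\X)$. By \eqref{eq:chi} and Lemma~\ref{lem:reg}(i), $\int v\le2e^b$. Also $-\E\log v(V)=I(X;Y)$. Nonnegativity of $D(f_V\|v/\!\int v)$ now gives $h(V)\le I(X;Y)+b+\log2$.

\textbf{The corollary:} By Theorem~\ref{thm:main}, it is enough to prove, for $w=w_\lambda$, that
\begin{equation}\label{eq:sand}
S(w)\le\sup w+\int w\ud\psi\le3S(w).
\end{equation}
The right inequality follows from $S(w)\ge\sup w$ and \eqref{eq:chi}.

For the left one, assume again that $\sigma$ is nondecreasing, and consider first the weight $\one_J$ with $J=[s,s']\subseteq\X$. The function $\rho(x)=x-s+\sigma(x)$ is continuous and strictly increasing on $J$, and $B_x\subseteq(s-\rho(x),s+\rho(x))$. Thus $M_{\one_J}(y)$ is at most $1/(2\sigma(s))$ if $|y-s|\le\rho(s)$, is at most $1/(2\sigma(x))$ if $|y-s|=\rho(x)$, and vanishes if $|y-s|\ge\rho(s')$. Hence
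\[
S(\one_J)\le1+\int_J\frac{\mathrm d\rho}{\sigma}=1+\int_J\ud\psi .
\]
By \eqref{eq:finite}, this bound extends to all subintervals $J$ of $\X$. The sets $\{w>t\}$ are intervals, and $M_w\le\int_0^{\sup w}M_{\one_{\{w>t\}}}\ud t$. Integrating in $y$ proves \eqref{eq:sand}. \qed

\subsection{Proof of Theorem \ref{thm:uni}}\label{pf:uni}
\textbf{The bounds:} Let $U_\lambda$ be the integral in \eqref{eq:Lambda}. If it is finite, divide its integrand by $U_\lambda$ to get a pdf $q$. Then $d_q\le\log U_\lambda+\lambda\cdot g$, and \eqref{eq:top} gives $C\le\Lambda$.

If $C<\infty$, take $\lambda$ from Lemma~\ref{lem:dual}. For finite $F$, let $q$ be the pdf of the corresponding mixture. By \eqref{eq:key},
\[
\max_{x\in F}w_\lambda(x)f_{Y|X}(y|x)\le e^{C+h(Z)}\,\mathcal Tq(y),
\]
where $\mathcal T$ uses the pairs $(x,\sigma(x))$, $x\in F$. Lemma~\ref{lem:uni} and \eqref{eq:finite} give $U_\lambda\le e^{C+\Delta}$.

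\textbf{Log-concave noise:} We use a standard estimate (cf.\ \cite{BM}). Translating $f_Z$ does not change $\Delta$, so put the mode at $0$. For $t\ge1$, log-concavity gives $(f_Z(z)/m)^t\ge f_Z(tz)/m$ almost everywhere. Hence $\int(f_Z/m)^t\ge1/(tm)$, with equality at $t=1$. The case $t=2$ gives $\int f_Z^2\ge m/2$, and the right derivative at $t=1$ gives $h(Z)+\log m\le1$. So $\Delta\le1+\log(3\kappa/2)$.

\textbf{Uniform noise:} Here $\Delta=\log\kappa$ by substitution. Put $\beta=(\kappa+1)/(\kappa-1)$ and $c=1+1/\kappa$, and take
\[
\sigma(x)=\beta|x|,\qquad \X=\{x:1\le(1+\beta)|x|\le e^T\}.
\]
With $t=(1+\beta)|x|$, the output has the law of $\operatorname{sign}(x)\,tV$, where $V$ is uniform on $(-1/\kappa,1)$. Hence $\sup_xf_{Y|X}(y|x)\ge1/(c|y|)$ for $1\le|y|<e^T$, and $\Lambda\ge\log(2T/c)$.

For $0<\epsilon<1$, let $q(y)=1/(R\max(|y|,\epsilon))$ on $|y|\le e^T$, where $R=2(1+T-\log\epsilon)$. This is a pdf. Since $t\ge1$,
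\[
d_q(x)=\log\frac{R}{ct}+\E\log\max(t|V|,\epsilon)\le\log\frac Rc+\E\log\max(|V|,\epsilon).
\]
By \eqref{eq:top}, $\Lambda-C\ge\log(2T/R)-\E\log\max(|V|,\epsilon)$. As $T\to\infty$ and then $\epsilon\to0$, the right side tends to
\[
-\E\log|V|=1+\frac{\log\kappa}{\kappa+1}=1+\frac1\kappa=\log\kappa .
\]
\qed

\subsection{Proof of Theorem \ref{thm:vec}}\label{pf:vec}
\textbf{Part (i):} The proof of the bounds in Section~\ref{pf:uni} applies once we show, for finite $F$ and integrable $q\ge0$ on $\R^n$, that
\begin{equation}\label{eq:tensor}
\int_{\R^n}\max_{x\in F}\Big[\exp\Big(\int\log q\ud P_x\Big)\prod_{j=1}^nf_{Z_j}\Big(\frac{y_j-\xi_j(x)}{\sigma_j(x)}\Big)\Big]\ud y\le\prod_{j=1}^ne^{\Delta(Z_j)-h(Z_j)}\int q .
\end{equation}
For $n=1$ this is Lemma~\ref{lem:uni}. For $n>1$, write $y=(y',y_n)$. Obtain $\tilde q$ by applying $\mathcal T$ to $q$ in the last variable, with noise $Z_n$ and the pairs $(\xi_n(x),\sigma_n(x))$, $x\in F$. Lemma~\ref{lem:uni} gives $\int\tilde q\le e^{\Delta(Z_n)-h(Z_n)}\int q$. For $x\in F$ and almost every $y'$,
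\[
\log f_{Z_n}\Big(\frac{y_n-\xi_n(x)}{\sigma_n(x)}\Big)+\E\log q\big(y',\xi_n(x)+\sigma_n(x)Z_n\big)\le\log\tilde q(y',y_n).
\]
Average this in $y'$ under the law of the first $n-1$ outputs given $x$. Fubini's theorem applies because $P_x$ has a bounded pdf, so that $\int\log^+q\ud P_x<\infty$. It follows that the integrand in \eqref{eq:tensor} is at most the $(n-1)$-dimensional integrand formed from $\tilde q(\cdot,y_n)$. Induction and integration in $y_n$ prove \eqref{eq:tensor}.

\textbf{Part (ii):} We use Besicovitch's construction in the following form \cite[Chapter X, \S1]{Stein}. For every $\epsilon>0$ there are $N$ and rectangles $R_1,\dots,R_N$, with sides $1$ and $1/N$, such that $|\bigcup R_j|<\epsilon$ while the translates $\tilde R_j$ of the $R_j$ by two units along their long sides are disjoint.

Let $\X=\{1,\dots,N\}$. Choose $z\mapsto\xi(j)+H(j)z$ to map $[-1,1]^2$ onto $R_j$ and $[3,5]\times[-1,1]$ onto $\tilde R_j$. Let $p$ and $p'$ be the standard Gaussian measures of these two squares. Disjointness of the $\tilde R_j$ gives $e^\Lambda\ge Np'$.

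Each $P_j$ has pdf at most $4N/(2\pi)<N$. Let $A=\{Z\in[-1,1]^2\}$. The integral of the maximum of the conditional output pdfs is at most $N\epsilon/p$ given $A$, and at most $e^\Lambda/(1-p)$ given $A^c$. Apply \eqref{eq:split}, and then the Shtarkov upper bound to each conditional channel:
\[
C\le p\log\frac{N\epsilon}{p}+(1-p)\log\frac{e^\Lambda}{1-p}\le\Lambda+p\log\frac{\epsilon}{p'}+\log2 .
\]
Since $p$ and $p'$ are absolute constants, $\Lambda-C\to\infty$ as $\epsilon\to0$. \qed

\subsection{Proof of Lemma \ref{lem:dual}}
Let $\mathcal K$ be the set of $(v,r)\in\R^k\times\R$ for which some input law $\mu$ with integrable costs has $\int g\ud\mu\le v$ and $I(\mu)\ge r$. This set is convex because $I$ is concave, and $(0,C)$ is not an interior point of it. So there is $(\lambda,\lambda_0)\ne0$ with $\lambda_0r-\lambda\cdot v\le\lambda_0C$ on $\mathcal K$. Since $v$ can be increased and $r$ decreased, $\lambda\ge0$ and $\lambda_0\ge0$. Strict feasibility excludes $\lambda_0=0$. After scaling to $\lambda_0=1$,
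\[
\Phi(\mu):=I(\mu)-\lambda\cdot\int g\ud\mu\le C
\]
for every finitely supported $\mu$.

On the simplex of laws on $F$, the function $\Phi$ is continuous. To see this, write $I=H(X)-H(X|Y)$ and use dominated convergence with respect to $\sum_{x\in F}P_x$. Let $\mu^*$ be a maximizer, with output law $Q$. For $x\in F$ and $0<\epsilon<1$, put $Q_\epsilon=(1-\epsilon)Q+\epsilon P_x$. By \eqref{eq:top}, which holds for general output laws,
\[
\Phi(\mu^*)\ge\Phi\big((1-\epsilon)\mu^*+\epsilon\delta_x\big)\ge(1-\epsilon)\Phi(\mu^*)+\epsilon\big[D(P_x\|Q_\epsilon)-\lambda\cdot g(x)\big].
\]
Thus $D(P_x\|Q_\epsilon)\le C+\lambda\cdot g(x)$. Let $\epsilon\to0$ and use the lower semicontinuity of $D$. \qed

\subsection{Proof of Lemma \ref{lem:dil}}
By \eqref{eq:finite} and integration over level sets, we may assume that the family is finite and all $c_i=1$. Suppose $J'$ extends $J$ by $\alpha|J|$ on the left and by $\beta|J|$ on the right. Let $(u,v)$ be a component of $\bigcup_i(x_i+s_iJ)$. If $x_i+s_iJ\subseteq(u,v)$, then
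\[
x_i+s_iJ'\subseteq\big(u-\alpha(v-u),\,v+\beta(v-u)\big).
\]
The right side has length $(v-u)|J'|/|J|$. Sum over the components. \qed

\subsection{Proof of Lemma \ref{lem:max}}
Let $u$ be integrable on $\Omega=\bigcup B_i$, and for $y\in\Omega$ put $u^*(y)=\max\{\avg_{B_i}u:y\in B_i\}$. The set $\{u^*>t\}$ is the union of those $B_i$ with $\avg_{B_i}u>t$. A minimal subfamily with the same union covers each point at most twice, because among three intervals with a common point one lies in the union of the other two. Summing $\int_{B_i}(u-t)>0$ over this subfamily gives
\begin{equation}\label{eq:level}
\int_{\{u^*>t\}}(t-u)\le\int_\Omega(u-t)^+ .
\end{equation}
Fubini's theorem applies below because $u^*$ and $\Omega$ are bounded.

For (i), take $u=\sqrt q$ and integrate \eqref{eq:level} over $t>0$. With norms in $L^2(\Omega)$, this gives
\[
\|u^*\|^2\le2\int_\Omega uu^*+\|u\|^2\le2\|u\|\,\|u^*\|+\|u\|^2 .
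\]
Hence $\|u^*\|\le(1+\sqrt2)\|u\|$.

For (ii), take $u=\log q$ and integrate \eqref{eq:level} against $e^t\ud t$ on $\R$. With $W=e^{u^*}$, this gives
\[
\int_\Omega W\log\frac Wq\le\int_\Omega W+\int_\Omega q .
\]
By the log-sum inequality, $s=\int_\Omega W/\int_\Omega q$ satisfies $s\log s\le s+1$. Hence $s\le\kappa$. \qed

\subsection{Proof of Lemma \ref{lem:reg}}
The pdf $\eta$ is a mixture of uniform pdfs on intervals that contain $(-1,1)$:
\begin{equation}\label{eq:eta}
\eta(z)=\int_1^\infty\frac{\one_{\{|z|<r\}}}{2r}\,\frac{\mathrm dr}{r^2}.
\end{equation}

\textbf{Part (i):} Fix $x$ with $d_q(x)<\infty$; other inputs contribute nothing. Jensen's inequality for the variable $\eta(Z)\sqrt{q(x+\sigma(x)Z)}/f_Z(Z)$ gives
\[
\tfrac12\E\log q(x+\sigma(x)Z)-a\le\log\int\eta(z)\sqrt{q(x+\sigma(x)z)}\ud z .
\]
By \eqref{eq:eta}, the last integral is a mixture of averages of $\sqrt q$ over intervals containing $B_x$. For $y\in B_x$ it is therefore at most $\sup_{B\ni y}\avg_B\sqrt q$, where $B$ ranges over bounded open intervals. With \eqref{eq:key}, we get
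\[
M_{e^{-d_q}}(y)\le\tfrac12e^{h(Z)+2a}\sup_{B\ni y}\big(\avg_B\sqrt q\big)^2 .
\]
Integrate, using Lemma~\ref{lem:max}(i), \eqref{eq:finite} and $(1+\sqrt2)^2<6$.

\textbf{Part (ii):} Put $\eta_x(y)=\eta((y-x)/\sigma(x))/\sigma(x)$ and $W=\sup_xw(x)\eta_x$. By \eqref{eq:eta} and Lemma~\ref{lem:dil},
\[
\int W\le\int_1^\infty\Big(\int\sup_x\frac{w(x)}{2\sigma(x)}\one_{\{|y-x|<r\sigma(x)\}}\ud y\Big)\frac{\mathrm dr}{r^3}\le\int_1^\infty rS(w)\frac{\mathrm dr}{r^3}=S(w).
\]
The pdf $q=W/\int W$ is l.s.c.\ and satisfies $q\ge w(x)\eta_x/S(w)$ for every $x$. Any one of these inequalities bounds $q$ below by a positive multiple of $\eta$. Since $D(P_x\|\eta_x)=a$, they also give the bound on $d_q$. \qed

\subsection{Proof of Lemma \ref{lem:uni}}
Put $\ell(t)=|J_t|$. Since $f_Z=\int_0^m\one_{J_t}\ud t$ and the $J_t$ are nested,
\begin{equation}\label{eq:layers}
\int_0^m\ell(t)\ud t=1,\qquad\int_0^m\!\!\int_0^m\min(\ell(t),\ell(v))\ud v\ud t=\int f_Z^2 .
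\end{equation}
As $f_Z$ is bounded, $\E\log^+q(x_i+s_iZ)<\infty$. Discard the indices with $\E\log q(x_i+s_iZ)=-\infty$, which contribute nothing. For the others, $\log q$ is integrable on $x_i+s_iJ_t$ for every $0<t<m$. Let $c_i(t)=\exp(\avg_{x_i+s_iJ_t}\log q)$. By Jensen's inequality,
\[
\exp\E\log q(x_i+s_iZ)=\exp\int_0^m\ell(t)\log c_i(t)\ud t\le\int_0^m\ell(t)c_i(t)\ud t .
\]
Consequently,
\[
\mathcal Tq(y)\le\int_0^m\!\!\int_0^m\ell(t)\max_i\big[c_i(t)\one_{x_i+s_iJ_v}(y)\big]\ud v\ud t .
\]
If $v\ge t$, then $J_v\subseteq J_t$, and by Lemma~\ref{lem:max}(ii) the maximum has integral at most $\kappa\int q$. If $v<t$, Lemma~\ref{lem:dil} adds the factor $\ell(v)/\ell(t)$. Therefore
\[
\int\mathcal Tq\le\kappa\Big(\int q\Big)\int_0^m\!\!\int_0^m\max(\ell(t),\ell(v))\ud v\ud t .
\]
By \eqref{eq:layers}, the double integral equals $2m-\int f_Z^2$. \qed

\section{Conclusion}
For regular noise and strictly feasible constraints, the capacity of an ASDN channel is determined within a constant by the weighted envelope of the intervals $x\pm\sigma(x)$. This decides when the capacity is finite, and regularity is exactly the condition under which the approximation holds for all channels. The constant in the Shtarkov form of the bound is optimal for uniform noise. We have not determined the optimal constant for Gaussian noise.

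\end{document}
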